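# Optimal Transport Approximates the Edit Distance of Equal-Shape Directed Lattice Graphs within a Subpolynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to estimate the graph edit distance (GED) is to embed the nodes of two graphs independently and compare the embeddings via optimal transport (OT). Since OT ignores which nodes are adjacent, a cheap transport plan need not yield a cheap edit path. We prove that a suitable transport distance nevertheless approximates the GED on lattice graphs. Our setting is two complete grids or tori of the same shape and fixed dimension, with $n$ nodes, directed edges typed by their axis, and node attributes in any metric space of diameter at most 1. For every such pair, one OT problem between multi-scale patches determines the GED up to a factor $\exp(O(\log^{2/3} n))=n^{o(1)}$, and an edit path of this quality can be found in expected polynomial time. On tori the same factor bounds the integrality gap of the doubly stochastic relaxation of graph matching. For discrete labels we obtain an embedding into $\ell_1$ with this distortion, and a randomized estimate in $n\operatorname{polylog} n$ time. This extends the embedding of string edit distance with moves to every fixed dimension, with a subpolynomial instead of a near-logarithmic factor. The proof rounds transport plans via a monotone family of stable matchings.

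## 1 Introduction

Comparing two structured objects means deciding which of their parts correspond. The graph edit distance (GED) charges a correspondence for every attribute it changes and every edge it breaks (Sanfeliu & Fu, 1983). The edge term makes this a quadratic assignment problem, which is NP-hard even on trees (Grohe et al., 2018). Many practical methods therefore describe each node by its surroundings and solve a linear transport problem instead (Riesen & Bunke, 2009). The graph transport network (GTN) of Gasteiger et al. (2021) learns these descriptions and approximates the transport in log-linear time. It predicts the GED well in experiments, but comes with no approximation guarantee.

The classical multiplicative guarantees for independent embeddings concern strings and trees with discrete labels (Cormode & Muthukrishnan, 2007; Garofalakis & Kumar, 2005). They cut both inputs into blocks and count the blocks that match exactly. This works because a mismatched block can be detached by cutting a few edges. In a two-dimensional grid, detaching an $s\times s$ block cuts about $4s$ edges, so blocks must be matched despite many differences. Continuous attributes cause the same problem already in one dimension. Approximate matches are not transitive, and a region can approximately match many overlapping shifts of itself.

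In this work we overcome these obstacles for attributed lattice graphs, which model sequences, images and volumes. All results are worst-case. They assume two lattices of the same shape and fixed dimension, with directed, axis-typed edges. Our contributions are:

- **Patch transport**, an OT distance that approximates the GED within a factor $n^{o(1)}$ for every substitution metric bounded by 1. To our knowledge no subpolynomial approximation was known in two dimensions, even for binary labels.
- A **rounding method based on stable matchings**, which produces the edit path. It also shows that the doubly stochastic relaxation has integrality gap $n^{o(1)}$ on tori.
- **Stencil embeddings** for discrete labels. They are computed for each graph separately in $n\operatorname{polylog}n$ time and embed the GED into $\ell_1$ with distortion $n^{o(1)}$.

## 2 Graph edit distance on lattices

Fix $d\ge1$. All implicit constants may depend on $d$. Let $\mathbb T=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_d}$ with $N_i\ge3$ and $n=|\mathbb T|$. A *periodic lattice graph* has node set $\mathbb T$ and an edge $a\to a+e_i$ of type $i$ for every $a$ and $i$. An *open* lattice graph omits the edges that wrap around. Each node has an attribute $x(a)$ in a metric space with distance $\rho\le1$. We write $\rho(a,b)$ for $\rho(x(a),x(b))$.

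Let $G$ and $H$ have the same shape, i.e. the same $N_i$ and the same boundary type. A bijection $\pi$ between their nodes *breaks* an edge of $G$ if its image is not an edge of $H$ with the same type and direction. Each broken edge requires one deletion and one insertion, so

$$
\mathrm{GED}(G,H)=\min_\pi\ \sum_a\rho(a,\pi(a))+2\,\#\{\text{edges broken by }\pi\}. \tag{1}
$$

In words, we cut $G$ into arbitrary pieces, translate them to tile $H$, and pay for the cuts and the remaining attribute differences. For $d=1$ and discrete labels this is the edit distance with moves, up to constant factors.

**Open lattices.** We close an open lattice into a torus and mark each node with the set of axes along which it is last. Nodes with different marks get distance 1. This changes the GED by at most a constant factor (App. C.4). All constructions below use this closure.

## 3 Patch transport

**Comparing patches.** Let $Q_s\subseteq\mathbb T$ be the image of $\{-s,\dots,s\}^d$. For $Z\subseteq U$, let $\mathrm{Per}_U(Z)$ count the edges with both ends in $U$ and exactly one end in $Z$. We compare the patches around nodes $a$ and $b$ via

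$$
D_s(a,b)=\frac1{|Q_s|}\min_{Z\subseteq Q_s}\Big[\mathrm{Per}_{Q_s}(Z)+\frac{|Z|}{s}+\sum_{\xi\in Q_s\setminus Z}\rho(a+\xi,b+\xi)\Big]. \tag{2}
$$

We call $Z$ the *hole*. Scattered differences are charged individually, while a solid block of differences costs roughly its perimeter. This is a variant of the $L^1$ total variation energy (Chan & Esedoğlu, 2005) and can be computed by a minimum cut. Taking unions of holes shows that $D_s$ satisfies the triangle inequality.

**Comparing graphs.** Let $s_{\max}$ be the least power of two with $s_{\max}\ge\max_iN_i$, and let $\mathcal S=\{1,2,4,\dots,s_{\max}\}$. The *patch transport distance* is

$$
d_{\mathrm{PT}}(G,H)=\min_{P}\sum_{a,b}P_{ab}\,D(a,b),\qquad D=\sum_{s\in\mathcal S}D_s, \tag{3}
$$

where $P$ ranges over doubly stochastic matrices. This is an ordinary OT problem with unit mass on each node, and a permutation attains the minimum.

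## 4 Stencil embeddings

For discrete labels, $\rho(a,b)=\mathbf 1[x(a)\ne x(b)]$, we can replace the minimum cuts by hashing. Each node reads the labels at a shared random set of offsets, which we call a *stencil*.

**Box hierarchy.** For $s\in\mathcal S$, view $Q_s$ as a product of intervals and call it the box of level $4s$. To pass from level $2r$ to level $r$, split every side longer than $r$ into two halves that are as equal as possible. Boxes of level 1 are single offsets. A box $R$ of level $r$ has capacity $\kappa_R=|R|/r$.

**Sampling a stencil.** Given an intensity $\lambda$, the root box receives a Poisson count with mean $\lambda\kappa_{\mathrm{root}}/|Q_s|$. If $R$ has count $k$, each child $R'$ independently receives a Poisson count with mean $k\kappa_{R'}/\kappa_R$. We do this independently for all $s\in\mathcal S$ and collect the offsets with positive count.

**Node and graph embeddings.** Let $\Omega_0$ be a stencil of intensity 1. For $1\le\ell\le L$, let $\Omega_\ell$ be the union of $\Omega_{\ell-1}$ and a new stencil of intensity $2^{\ell-1}$. Here $L$ is a sufficiently large multiple of $\log n$. Let $\phi_\ell(a)$ be the one-hot encoding of the pattern $(x(a+\omega))_{\omega\in\Omega_\ell}$, and set

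$$
\phi(a)=\big(2^{-\ell}\phi_\ell(a)\big)_{\ell=0}^{L},\qquad \Phi(G)=\sum_a\phi(a).
$$

## 5 Theoretical analysis

**Approximation error.** Our main result compares (3) with (1). All proofs are in App. C–E.

**Theorem 1.** *Let $G$ and $H$ be lattice graphs of the same shape and fixed dimension, with $n$ nodes and attributes in a metric space with $\rho\le1$. Then*

$$
\frac{d_{\mathrm{PT}}(G,H)}{O(\log n)}\ \le\ \mathrm{GED}(G,H)\ \le\ e^{O(\log^{2/3}n)}\,d_{\mathrm{PT}}(G,H).
$$

*A bijection whose cost is at most the right-hand side can be found in expected polynomial time.*

The difficult part is the upper bound. An optimal plan in (3) may send neighboring nodes to unrelated places and thus break every edge. Matching whole patches greedily preserves edges, but greedy matching in a metric space can lose a polynomial factor (Reingold & Tarjan, 1981). We need a matching that is both nearly optimal and nearly constant along edges.

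We obtain it from stable matchings. We blur the sets to be matched and threshold them at a level $\theta$, so that raising $\theta$ adds sources and removes sinks. Each source then moves monotonically down its preference list and changes its partner only a limited number of times. Translating the instance by one lattice step gives an instance between those at $\theta-\varepsilon$ and $\theta+\varepsilon$. For a random $\theta$, neighboring sources therefore usually choose the same translation. This holds however periodic the attributes are.

**Convex relaxation.** Let $A_i$ be the adjacency matrix of the edges of type $i$. The linear relaxation of graph matching (Almohamad & Duffuaa, 1993), with attribute costs, is

$$
\mathrm{LP}(G,H)=\min_P\ \sum_{a,b}P_{ab}\,\rho(a,b)+\sum_{i=1}^d\|A_iP-PA_i\|_1,
$$

where $P$ is doubly stochastic and the norm is entrywise.

**Theorem 2.** *For periodic lattice graphs as in Theorem 1,*

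$$
\mathrm{LP}(G,H)\le\mathrm{GED}(G,H)\le e^{O(\log^{2/3}n)}\,\mathrm{LP}(G,H).
$$

**Independent embeddings.** The last result has the form of GTN: we embed both graphs separately and transport the node embeddings with Euclidean cost.

**Theorem 3.** *Let $G$ and $H$ be as in Theorem 1, with discrete labels. Let $\hat d$ be either the OT cost between their node embeddings $\phi$ under the Euclidean distance, or $\|\Phi(G)-\Phi(H)\|_1$. Then*

$$
\mathbb E[\hat d]\le O(\log^3n)\,\mathrm{GED}(G,H),\qquad
\Pr\Big[\hat d\ge e^{-O(\log^{2/3}n)}\,\mathrm{GED}(G,H)\Big]\ge1-\frac1n .
$$

*In particular, the GED on labeled lattice graphs of a given shape embeds into $\ell_1$ with distortion $e^{O(\log^{2/3}n)}$.*

The second estimate takes $n\operatorname{polylog}n$ time (App. A).

## 6 Related work

**Edit distance with moves.** The closest earlier result is the $\ell_1$ embedding of Cormode & Muthukrishnan (2007), with distortion $O(\log n\log^*n)$ for strings. For $d=1$ and discrete labels it is stronger than ours. Garofalakis & Kumar (2005) extended the approach to ordered trees. Ostrovsky & Rabani (2007) embedded string edit distance without moves by comparing multisets of shifted substrings, an idea that (3) shares.

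**Approximating the GED.** Additive error $\varepsilon n^2$ is achievable in quasi-polynomial time (Arora et al., 2002), and faster for bounded VC dimension (Dahan et al., 2026). Local statistics determine bounded-degree planar graphs up to $\varepsilon n$ edits (Newman & Sohler, 2013). These bounds give no multiplicative guarantee for small distances. O'Donnell et al. (2014) proved conditional hardness of robust isomorphism on general graphs and asked about planar graphs.

**Transport-based graph distances.** Breitung et al. (2026) compare graph distances with their OT relaxations. For the edit distance that relaxation is quadratic in the plan, whereas (3) is linear. Shivottam & Mishra (2026) study neural GED estimators with bi-Lipschitz encoders.

**Rounding.** Without the bijection constraint, (1) is a uniform metric labeling problem over translations, which has a 2-approximation (Kleinberg & Tardos, 2002). Marks & Unger (2017) pass from real flows to integer flows to equidecompositions, and Young (2018) compares integer and fractional filling volumes. We use deferred acceptance (Gale & Shapley, 1962) with discrete payments (Crawford & Knoer, 1981). Its monotonicity is classical (Kelso & Crawford, 1982; Gale & Sotomayor, 1985). What we add is its use to bound the number of broken edges.

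**Sketching.** Passing from nested hashes to OT is standard (Charikar, 2002; Indyk & Thaper, 2003; Andoni et al., 2008). Our stencil analysis adapts the relation between percolation and capacity on trees (Lyons, 1992).

## 7 Conclusion

On equal-shape directed lattices of fixed dimension, a linear transport problem between node descriptions determines the GED up to a subpolynomial factor. This holds for continuous attributes and for lattices of polynomial treewidth. We do not know whether a polylogarithmic factor is possible, or whether the result extends to all bounded-degree planar graphs.

## References

- Almohamad, H. A. and Duffuaa, S. O. A linear programming approach for the weighted graph matching problem. *IEEE TPAMI*, 1993.
- Andoni, A., Indyk, P., and Krauthgamer, R. Earth mover distance over high-dimensional spaces. *SODA*, 2008.
- Arora, S., Frieze, A., and Kaplan, H. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.*, 2002.
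- Breitung, J., Gervens, T., and Grohe, M. Graph similarity meets optimal transport. arXiv:2611.05048, 2026.
- Chan, T. F. and Esedoğlu, S. Aspects of total variation regularized $L^1$ function approximation. *SIAM J. Appl. Math.*, 2005.
- Charikar, M. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- Cormode, G. and Muthukrishnan, S. The string edit distance matching problem with moves. *ACM Trans. Algorithms*, 2007.
- Crawford, V. P. and Knoer, E. M. Job matching with heterogeneous firms and workers. *Econometrica*, 1981.
- Dahan, A., Grohe, M., Neuen, D., and Novotný, T. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.
- Gale, D. and Shapley, L. S. College admissions and the stability of marriage. *Amer. Math. Monthly*, 1962.
- Gale, D. and Sotomayor, M. Some remarks on the stable matching problem. *Discrete Appl. Math.*, 1985.
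- Garofalakis, M. and Kumar, A. XML stream processing using tree-edit distance embeddings. *ACM TODS*, 2005.
- Gasteiger, J., Lienen, M., and Günnemann, S. Scalable optimal transport in high dimensions for graph distances, embedding alignment, and more. *ICML*, 2021.
- Grohe, M., Rattan, G., and Woeginger, G. J. Graph similarity and approximate isomorphism. *MFCS*, 2018.
- Indyk, P. and Thaper, N. Fast image retrieval via embeddings. *ICCV Workshop on Statistical and Computational Theories of Vision*, 2003.
- Kelso, A. S. and Crawford, V. P. Job matching, coalition formation, and gross substitutes. *Econometrica*, 1982.
- Kleinberg, J. and Tardos, É. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- Lyons, R. Random walks, capacity and percolation on trees. *Ann. Probab.*, 1992.
- Marks, A. and Unger, S. Borel circle squaring. *Ann. of Math.*, 2017.
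- Newman, I. and Sohler, C. Every property of hyperfinite graphs is testable. *SIAM J. Comput.*, 2013.
- O'Donnell, R., Wright, J., Wu, C., and Zhou, Y. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*, 2014.
- Ostrovsky, R. and Rabani, Y. Low distortion embeddings for edit distance. *J. ACM*, 2007.
- Reingold, E. M. and Tarjan, R. E. On a greedy heuristic for complete matching. *SIAM J. Comput.*, 1981.
- Riesen, K. and Bunke, H. Approximate graph edit distance computation by means of bipartite graph matching. *Image Vis. Comput.*, 2009.
- Sanfeliu, A. and Fu, K.-S. A distance measure between attributed relational graphs for pattern recognition. *IEEE Trans. SMC*, 1983.
- Shivottam, J. and Mishra, S. Towards metric-faithful neural graph matching. arXiv:2605.06588, 2026.
- Young, R. Quantitative nonorientability of embedded cycles. *Duke Math. J.*, 2018.

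## A Complexity analysis

We count an arithmetic operation, an evaluation of $\rho$, and a uniform or Poisson sample as one step each.

**Patch transport.** Computing (3) takes $O(n^2\log n)$ minimum cuts and one assignment problem. The rounding in App. C applies Lemma D $O(\log^{2/3}n)$ times, with parameters $K,T\le n^{o(1)}$. Each application needs a minimum-cost flow and a stable matching of polynomial size. It succeeds with probability at least $1/2$ and its conclusion can be checked, so the expected time is polynomial.

**Stencil embeddings.** Assume the labels are integers of polynomial size. Sampling all stencils takes $O(n\log^3n)$ steps. We replace the pattern at $a$ by the fingerprint $\sum_{\omega\in\Omega_\ell}w_\omega x(a+\omega)$, with shared independent uniform weights $w_\omega\in\{1,\dots,n^5\}$. One FFT convolution per level gives all fingerprints. Two distinct patterns collide with probability at most $n^{-5}$. Sorting the fingerprints thus yields $\|\Phi(G)-\Phi(H)\|_1$ with probability $1-O(n^{-2})$ in $n\operatorname{polylog}n$ time.

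## B Limitations

**Graph class.** The proof uses that translations are symmetries of the whole lattice and commute with each other. It does not cover missing nodes or edges, lattices of different shapes, or untyped undirected grids, in which pieces may also be rotated and reflected.

**Practical use.** The bounds are asymptotic, their constants are large, and we report no experiments. Theorem 3 shows that suitable node embeddings exist. It does not show that a trained network finds them.

## C Proof of Theorem 1

We treat periodic lattices first. Place $G$ and $H$ on the two copies of $\mathbb T$ in the group $\mathbb V=\mathbb T\times\mathbb Z_2$, and identify $Q_s$ with $Q_s\times\{0\}$. For $g:\mathbb V\to\mathbb R$ define

$$
\|\nabla g\|=\sum_{a,i}|g(a+e_i)-g(a)|,\qquad (S_\xi g)(a)=g(a-\xi),\qquad g^\pm=\max(\pm g,0).
$$

Following a path with at most $s$ steps per axis gives

$$
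\|g-S_\xi g\|_1\le s\|\nabla g\|\qquad\text{for }\xi\in Q_s. \tag{4}
$$

A *flow* $y$ assigns a weight $y_t(a)\ge0$ to each *arc* $a\to a+t$, where $a,t\in\mathbb V$. Its divergence $\partial y$ is outflow minus inflow. Its *degree* is the largest outflow or inflow at a node. We write

$$
\langle c,y\rangle=\sum_{a,t}c(a,a+t)\,y_t(a),\qquad\|\nabla y\|=\sum_t\|\nabla y_t\|,\qquad\mathrm{cost}(y)=\langle\rho,y\rangle+\|\nabla y\|.
$$

Note that $\|\partial y\|_1\le2\|y\|_1$ and $\|\nabla\partial y\|\le2\|\nabla y\|$. A bijection is a flow with divergence $\mathbf 1_G-\mathbf 1_H$, and its cost as a flow equals its cost in (1).

### C.1 Three preliminary lemmas

**Lemma A.** *Let $t\in\mathbb V$, $Z\subseteq U\subseteq\mathbb V$, and $I=\{a\in U\setminus Z:a+Q_s\subseteq U\}$. Then*

$$
\sum_{a\in I}D_s(a,a+t)\le2\,\mathrm{Per}_U(Z)+\sum_{a\in U\setminus Z}\rho(a,a+t).
$$

*Consequently $\langle D_s,y\rangle\le2\,\mathrm{cost}(y)$ for every real flow $y$.*

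*Proof.* For $a\in I$ use the hole $(Z-a)\cap Q_s$ in (2). Each node and each edge lies in at most $|Q_s|$ windows. The perimeter terms therefore sum to at most $\mathrm{Per}_U(Z)$, and the attribute terms to at most the last sum.

For the volume terms, fix $\xi\in Q_s$ and a path from $0$ to $\xi$ in $Q_s$ with at most $s$ steps per axis. If $a\in I$ and $a+\xi\in Z$, the translate of this path by $a$ contains an edge counted by $\mathrm{Per}_U(Z)$. Each edge lies on at most $s$ translates, so there are at most $s\,\mathrm{Per}_U(Z)$ such $a$. Summing over $\xi$ and dividing by $s|Q_s|$ gives $\mathrm{Per}_U(Z)$.

For the consequence take $U=\mathbb V$ and $Z=\{y_t\le\theta\}$, integrate over $\theta>0$, and sum over $t$. ∎

Applied to an optimal bijection, Lemma A gives $d_{\mathrm{PT}}\le2|\mathcal S|\,\mathrm{GED}$. This is the first inequality of Theorem 1. For the second it suffices to construct a cheap integer flow.

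**Lemma B.** *An integer flow $y$ of degree at most $K$ with $\partial y=\mathbf 1_G-\mathbf 1_H$ yields a bijection of cost at most $4(K+1)\,\mathrm{cost}(y)$.*

*Proof.* At each node list the translations $t$ of the incoming arcs, with multiplicity and in a fixed order. Do the same for the outgoing arcs. Prepend "start" to the incoming list at nodes of $G$, and "stop" to the outgoing list at nodes of $H$. The two lists at a node now have equal length, and we link their entries in order. Following the links from each start to a stop defines a bijection $\pi$. The trails are arc-disjoint, so the attribute cost of $\pi$ is at most $\langle\rho,y\rangle$.

Call an edge *irregular* if its ends have different lists. There are at most $2\|\nabla y\|$ irregular edges. The trails from $a$ and $a+e_i$ stay parallel unless the first visits a node $b$ for which $b\to b+e_i$ is irregular. Each node is visited at most $K+1$ times in total. Hence $\pi$ breaks at most $2(K+1)\|\nabla y\|$ edges. ∎

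The third lemma collects classical facts on stable matchings. Fix finitely many *sources* and *sinks*, together called agents, and finitely many *contracts*. Each contract joins one source and one sink, and parallel contracts are allowed. Every agent strictly ranks its contracts and prefers each to being unmatched. A *market* specifies which agents are present. We order the possible *states* of a source as follows: absent, then its contracts from best to worst, then unmatched.

**Lemma C.** *One can assign to each market a matching that depends only on the present agents, the contracts between them, and their rankings, such that:*

1. *No contract between present agents is preferred by both to their outcome.*
2. *Adding sources or removing sinks never moves a source to an earlier state.*
3. *Adding or removing one agent changes the set of present unmatched agents by one element.*

*Proof.* Given a set $X$ of contracts, call a contract *rejected* if its sink is absent or prefers some contract in $X$. Start from $X=\emptyset$. Repeatedly add a contract of a present source once all contracts that this source prefers are rejected. The rule is monotone in $X$, so every order of additions ends in the same least closed set. Give each present source its best contract that is not rejected, if there is one.

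This is a matching in which every present sink holds its best contract in $X$, if it has one. A contract that a source prefers to its outcome is rejected, which proves (1). Adding sources or removing sinks enlarges both $X$ and the rejected set, which proves (2).

For (3) it suffices to add a source or remove a sink. Removing an unmatched sink changes nothing else. In the other cases exactly one source needs a new contract, and we continue the process from the old $X$. This source either runs out of contracts, takes an unmatched sink, or displaces exactly one source, which continues in the same way. Only the last step of this chain changes the unmatched set. ∎

### C.2 One rounding step

We view an integer function $g$ as a collection of positive and negative units. The next lemma cancels almost all of them, up to a shift. The flow it uses may be expensive. The point is that the boundary of the remainder and the transport cost grow only by constant factors, independent of $T$.

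**Lemma D.** *There is a constant $C=C(d)$ with the following property. Let $s$ and $v\ge16$ be powers of two with $T=s/v\ge4$. Let $g:\mathbb V\to\mathbb Z$, an integer $K\ge1$, and $B,W>0$ satisfy*

$$
\|g\|_1\le sB,\qquad\|\nabla g\|\le B,\qquad\|g\|_\infty\le K,\qquad W\le\frac{B}{K^2T^{d+5}}.
$$

*Suppose that some matching of positive to negative units of $g$ has $D_{4s}$-cost at most $W$ and leaves at most $vB$ units unmatched. Let $\Delta$ be a combination of distances $D_{s'}$, $s'\le s$, with nonnegative weights summing to at most 2.*

*Then there are $\xi\in Q_s$ and an integer flow $y$ of degree at most $K$ such that, with $r=S_\xi g-\partial y$,*

$$
\|r\|_1\le CvB,\qquad\|\nabla r\|\le CB,\qquad\langle\Delta,y\rangle\le CW,\qquad\mathrm{cost}(y)\le CK^2T^{d+4}B.
$$

*Proof.* We give a random construction that satisfies each bound in expectation. After enlarging $C$, Markov's inequality gives all four at once with probability at least $1/2$. The random choices below are independent.

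**Sampling moves.** Keep each pair of the given matching with probability $p=\min(1,T^2/|Q_v|)$. A kept pair $a_\mu\to a_\mu+t_\mu$ is a *move* $\mu$. Its *price* is $c_\mu=D_{4s}(a_\mu,a_\mu+t_\mu)$. Let $Z_\mu\subseteq U_\mu:=a_\mu+Q_{4s}$ be an optimal hole in (2), translated to $a_\mu$.

For each move and each $a\in a_\mu+Q_v$, put weight $1/(p|Q_v|)$ on the arc $a\to a+t_\mu$. Call this the *reference flow*. Its total price $\Pi=\sum_\mu c_\mu/p$ has expectation at most $W$. Let $\alpha^+$ and $\alpha^-$ be its outflow and inflow.

The function $\mathbb E\alpha^\pm$ is the average over $Q_v$ of the shifts of the matched part of $g^\pm$. By (4), $\|\mathbb E\alpha^\pm-g^\pm\|_1\le2vB$. Moreover $\operatorname{Var}\alpha^\pm(a)\le\mathbb E\alpha^\pm(a)/T^2$. The support of $g^\pm$ has at most $sB$ nodes, so by Cauchy–Schwarz the terms $\mathbb E|\alpha^\pm(a)-\mathbb E\alpha^\pm(a)|$ sum to at most $sB/T=vB$ on it. Outside the support, $\mathbb E\alpha^\pm$ has mass at most $2vB$. Thus

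$$
\mathbb E\|\alpha^\pm-g^\pm\|_1=O(vB). \tag{5}
$$

**Tiles.** Cut each cycle $\mathbb Z_{N_i}$ with $N_i>s$ into intervals of length between $s/2$ and $s$, and rotate the cuts uniformly at random. Leave shorter cycles uncut. The products partition each copy of $\mathbb T$ into *tiles*.

The *list* of a tile $Y$ consists of the moves with $a_\mu\in Y+Q_v$. These moves satisfy $Y\subseteq a_\mu+Q_{2s}$. Every arc of the reference flow uses a move listed at its starting node. Given the tiles, each list has expected length at most

$$
pK|Q_{2s}|=O(KT^{d+2}). \tag{6}
$$

**Blurring.** Let $h(a)=\min(1,\operatorname{dist}(a)/v)$, where $\operatorname{dist}(a)$ is the undirected graph distance to the nearest node that has a neighbor in another tile. If there is no such node, let $h=1$. For fixed $a$ we have $\Pr[h(a)<1]=O(1/T)$, and hence $\mathbb E|h(a+e_i)-h(a)|=O(1/s)$.

For $1\le k\le K$, let $\varphi_k^\pm$ be the average over $Q_v$ of the shifts of $\mathbf 1[g^\pm\ge k]$. Set $u_k^+=h\varphi_k^+$ and $u_k^-=\varphi_k^-$. These functions take values in $[0,1]$ and change by at most $\varepsilon=2/v\le1/8$ along an edge. The perimeters of the sets $\{g^\pm\ge k\}$ sum to $\|\nabla g\|\le B$, and their sizes sum to at most $sB$. Therefore

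$$
\mathbb E\sum_{k,\pm}\big\|u_k^\pm-\mathbf 1[g^\pm\ge k]\big\|_1=O(vB),\qquad
\mathbb E\sum_{k,\pm}\|\nabla u_k^\pm\|=O(B). \tag{7}
$$

**The market.** Create $K$ sources $(a,k)$ and $K$ sinks $(a,k')$ at every node. Let $\delta=W/(sB)$ and $\hat c_\mu=\lceil c_\mu/\delta\rceil$. The source $(a,k)$ has a contract with the sink $(a+t_\mu,k')$ for every $k'$, every move $\mu$ on the list of its tile, and every integer $0\le\tau\le T-\hat c_\mu$. This contract pays $\tau$ to the sink and $T-\hat c_\mu-\tau$ to the source. Agents rank contracts by payoff. They break ties by a fixed order on the tuples $(\mu,k,k',\tau)$, which does not depend on the node.

In the market $\mathcal M_\theta$, the source $(a,k)$ is present if $u_k^+(a)>1-\theta$, and the sink $(a,k)$ is present if $u_k^-(a)>\theta$. Draw $\theta$ uniformly from $[1/4,3/4]$ and take the matching of Lemma C. Let $y^\circ_\mu(a)$ count the sources at $a$ that are matched via $\mu$, and let $m_\mu=\|y_\mu^\circ\|_1$. Together these form a flow $y^\circ$ of degree at most $K$.

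**The matching is cheap and almost complete.** Let $n^+(a)$ and $n^-(a)$ count the present sources and sinks at $a$. Let $m=\max_\pm\|n^\pm\|_1\le4sB$ and $E=\sum_\pm\|\alpha^\pm-n^\pm\|_1$. By (7), $\mathbb E\|n^\pm-g^\pm\|_1=O(vB)$. With (5) this gives $\mathbb E[E]=O(vB)$.

Decrease the reference flow until its outflow is at most $n^+$ and its inflow at most $n^-$. Spread it evenly over the present agents at each node. The result is a fractional matching of size between $m-2E$ and $m$.

Give unmatched agents payoff 0. If a present source and a present sink are joined by a listed move $\mu$, their payoffs sum to at least $T-\hat c_\mu-1$. Otherwise some contract would pay both strictly more, contradicting Lemma C(1). We sum this inequality against the fractional matching and use $\hat c_\mu\le c_\mu/\delta+1$. With $M=\sum_\mu m_\mu\le m$, the total payoff satisfies

$$
TM-\sum_\mu m_\mu\hat c_\mu\ \ge\ T(m-2E)-\Pi/\delta-2m.
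$$

Hence $\sum_\mu m_\mu\hat c_\mu+T(m-M)$ has expectation $O(sB)$. Both terms are nonnegative, and at most $2(m-M)$ present agents are unmatched. It follows that

$$
\mathbb E\sum_\mu m_\mu c_\mu=O(W),\qquad\mathbb E\|g-\partial y^\circ\|_1=O(vB). \tag{8}
$$

**The remainder has a short boundary.** Fix an axis $i$. Let $\mathcal M'_\theta$ be the market in which an agent at $a$ is present exactly if the corresponding agent at $a+e_i$ is present in $\mathcal M_\theta$. A present source at $a+e_i$ has $h(a+e_i)>0$, so $a$ lies in the same tile and has the same list. Translation is therefore an isomorphism between the two markets, and it maps one matching to the other.

By (7), the two markets differ in $O(B)$ agents in expectation. By Lemma C(3), so do their unmatched sets. The function $\partial y^\circ$ is the signed count of present agents minus the signed count of unmatched ones. Thus

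$$
\mathbb E\|\nabla(g-\partial y^\circ)\|=O(B). \tag{9}
$$

**Neighbors usually make the same move.** Order markets by adding sources and removing sinks. Since $u_k^\pm$ changes by at most $\varepsilon$ along an edge, both $\mathcal M_\theta$ and $\mathcal M'_\theta$ lie between $\mathcal M_{\theta-\varepsilon}$ and $\mathcal M_{\theta+\varepsilon}$. Suppose that $(a,k)$ has the same state in the two outer markets. By Lemma C(2) it then has the same state in $\mathcal M_\theta$ and $\mathcal M'_\theta$. So in $\mathcal M_\theta$ the sources $(a,k)$ and $(a+e_i,k)$ use the same move, or neither uses one.

The state of a source with $J$ contracts is monotone in $\theta$, so it changes at most $J+1$ times. Its two outer states thus differ with probability at most $4\varepsilon(J+1)$. Given the tiles, (6) shows $\mathbb E[J]=O(K^2T^{d+3})$. At most $8sB$ sources have $u_k^+(a)>1/8$, and the others are always absent. As $\varepsilon s=2T$, we obtain

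$$
\mathbb E\sum_\mu\|\nabla y_\mu^\circ\|=O(K^2T^{d+4}B). \tag{10}
$$

**Shifting and removing holes.** A price is an average over a window, and $y^\circ$ might use a move only where it is expensive. A random shift prevents this. Draw $\xi$ uniformly from $Q_s$ and set

$$
y'_\mu=S_\xi y^\circ_\mu,\qquad z_\mu=y'_\mu\mathbf 1_{Z_\mu},\qquad y_\mu=y'_\mu-z_\mu.
$$

Let $y$ and $z$ be the flows that send $y_\mu$ and $z_\mu$ along $t_\mu$. Then $y$ has degree at most $K$, and

$$
r=S_\xi(g-\partial y^\circ)+\partial z. \tag{11}
$$

The function $y'_\mu$ is supported in $a_\mu+Q_{3s}$. For every node $a$,

$$
\mathbb E_\xi\,y'_\mu(a)\le\frac{m_\mu}{|Q_s|},\qquad
\mathbb E_\xi\sum_i|y'_\mu(a+e_i)-y'_\mu(a)|\le\frac{\|\nabla y^\circ_\mu\|}{|Q_s|}. \tag{12}
$$

By (2) and $|Q_{4s}|\le4^d|Q_s|$,

$$
\mathrm{Per}_{U_\mu}(Z_\mu)+\frac{|Z_\mu|}s+\sum_{a\in U_\mu\setminus Z_\mu}\rho(a,a+t_\mu)\le4^d|Q_s|\,c_\mu. \tag{13}
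$$

Combining (8), (12) and (13) gives $\mathbb E\langle\rho,y\rangle=O(W)$ and $\mathbb E\|z\|_1=O(sW)=O(vB)$. For $s'\le s$, every $a$ in the support of $y_\mu$ has $a\notin Z_\mu$ and $a+Q_{s'}\subseteq U_\mu$. Lemma A and the same three bounds thus give $\mathbb E\langle D_{s'},y\rangle=O(W)$, and so $\mathbb E\langle\Delta,y\rangle=O(W)$.

It remains to bound $\|\nabla z\|$. We have

$$
\|\nabla z_\mu\|\le\sum_{a,i}y'_\mu(a+e_i)\,\big|\mathbf 1_{Z_\mu}(a+e_i)-\mathbf 1_{Z_\mu}(a)\big|+\sum_{a\in Z_\mu}\sum_i|y'_\mu(a+e_i)-y'_\mu(a)|.
$$

Only edges inside $U_\mu$ contribute to the first sum, so its expectation over $\xi$ is $O(m_\mu c_\mu)$. The second sum has expectation $O(sc_\mu\|\nabla y_\mu^\circ\|)$. A move that is used has $\hat c_\mu\le T$, hence $sc_\mu\le TW/B$. By (8), (10) and the assumption on $W$,

$$
\mathbb E\|\nabla z\|=O(K^2T^{d+5}W)=O(B).
$$

The bounds on $r$ now follow from (8), (9) and (11). The last bound follows from (10) and $\|\nabla y\|\le\sum_\mu\|\nabla y^\circ_\mu\|+\|\nabla z\|$. ∎

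### C.3 Iterating over scales

Let $w=d_{\mathrm{PT}}(G,H)$ and

$$
q=\lceil(\log_2n)^{1/3}\rceil\ge2,\qquad F=2^q,\qquad\Lambda=2^{(d+7)q^2},\qquad s_j=16F^{q^2-j}\quad(0\le j\le q^2).
$$

Then $s_0\ge16n\ge s_{\max}$. Define the pseudometrics $\Delta_j=\sum_{i=j}^{q^2-1}2^{j-i}D_{4s_i}$, which satisfy $\Delta_{j+1}\le2\Delta_j$. We have $\Delta_0\le2D$, because $D_s\le D_{s_{\max}}$ for $s\ge s_{\max}$. For an integer function $f$ with sum zero let

$$
\|f\|_{(j)}=\min\{\langle\Delta_j,y\rangle:\partial y=f\}.
$$

An integer flow attains this minimum. We build a sum of integer flows and track the *residual* $f$, which is $\mathbf 1_G-\mathbf 1_H$ minus their total divergence.

**Initialization.** Some pair $(a,a+t)$ in an optimal permutation for (3) has $D_{s_{\max}}(a,a+t)\le w/n$. Its window is the whole torus. Let $Z$ be its hole, viewed as a subset of $G$, and send every node of $G\setminus Z$ along $t$. This flow has cost at most $w$, and $|Z|\le s_{\max}w$.

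If $w=0$, this is a bijection of cost 0 and we are done. Otherwise the residual $f=\mathbf 1_Z-\mathbf 1_{Z+t}$ has $\|f\|_1\le2s_0w$ and $\|\nabla f\|\le2w$. By Lemma A, $\|f\|_{(0)}\le2w+4w$. So the following holds for $j=0$ and $\beta=6\Lambda w$:

$$
\|f\|_1\le s_j\beta,\qquad\|\nabla f\|\le\beta,\qquad\|f\|_{(j)}\le\beta/\Lambda,\qquad\|f\|_\infty\le2^j. \tag{14}
$$

**One epoch.** Suppose that (14) holds for some $j\le q^2-q$. We establish it for $j+q$, with $\beta$ multiplied by $2F\Gamma^q$, where $\Gamma=C+2$.

Let $v=s_{j+q}$ and $B_i=F\Gamma^i\beta$. For $i=0,\dots,q$ we maintain a decomposition $f_i=g_i+r_i$ of the current residual into integer functions with sum zero, such that

$$
\begin{gathered}
\|g_i\|_1\le s_{j+i}B_i,\qquad\|\nabla g_i\|\le2^i\beta,\qquad\|r_i\|_1\le vB_i,\qquad\|\nabla r_i\|\le B_i,\\
\|f_i\|_{(j+i)}\le B_i/\Lambda,\qquad\|f_i\|_\infty,\ \|g_i\|_\infty\le2^{j+i}.
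\end{gathered}\tag{15}
$$

This holds for $g_0=f$ and $r_0=0$. For $i<q$ we apply Lemma D to $g_i$ with

$$
s=s_{j+i},\qquad B=B_i,\qquad W=B_i/\Lambda,\qquad K=2^{j+i},\qquad\Delta=\Delta_{j+i+1}.
$$

The condition on $W$ holds because $K,T\le2^{q^2}$. The condition on $\Delta$ holds because $F\ge4$.

To obtain the required matching, take an integer flow attaining $\|f_i\|_{(j+i)}$. Add $\|r_i\|_1/2$ unit arcs with total divergence $-r_i$. Decompose the result into cycles and paths from positive to negative units of $g_i$. Discard the cycles and the paths that use an added arc, and match the ends of the other paths. At most $\|r_i\|_1\le vB_i$ units remain unmatched. The cost is at most $W$ by the triangle inequality and $D_{4s}\le\Delta_{j+i}$.

Lemma D returns $\xi$, $y$ and $r$. We add $y$ to our flow and set

$$
f_{i+1}=f_i-\partial y,\qquad g_{i+1}=g_i-S_\xi g_i,\qquad r_{i+1}=r_i+r.
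$$

Then $f_{i+1}=g_{i+1}+r_{i+1}$, and (15) is preserved:

- By (4), $\|g_{i+1}\|_1\le s_{j+i}2^i\beta\le s_{j+i+1}B_{i+1}$.
- The bounds on $\|\nabla g_i\|$ and on both supremum norms at most double.
- The bounds on $r_i$ grow by a factor of at most $1+C$.
- $\|f_{i+1}\|_{(j+i+1)}\le2\|f_i\|_{(j+i)}+\langle\Delta,y\rangle\le(2+C)B_i/\Lambda$.

At $i=q$, (15) implies (14) for $j+q$, with $2B_q$ in place of $\beta$.

**Finishing.** After $q$ epochs, (14) holds with $j=q^2$ and

$$
\beta=6\Lambda(2F\Gamma^q)^q\,w=2^{O(q^2)}w.
$$

At most $16\beta$ units remain. We match them arbitrarily, at cost at most $2d+1$ per pair. Each of the $q^2$ flows from Lemma D costs at most $C\Lambda\beta$. The total is an integer flow with divergence $\mathbf 1_G-\mathbf 1_H$, degree at most $2^{q^2+1}$, and cost $2^{O(q^2)}w$. Lemma B turns it into a bijection of cost $2^{O(q^2)}w=e^{O(\log^{2/3}n)}w$. The running time is analyzed in App. A.

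### C.4 Open lattices

Fix a bijection $\pi$. Suppose that an edge of the open lattice is preserved in the closure and that its starting node keeps its mark. Then the edge is also preserved in the open lattice. So the open cost is at most $2d+1$ times the closed cost.

Conversely, let $\pi$ break $k$ edges of the open lattice. A line along axis $i$ without a broken edge is mapped in order onto a full line. It keeps its wrapping edge, and its last node keeps the mark $i$. There are at most $k$ other lines. Hence at most $k$ wrapping edges break and at most $k$ axis marks are lost. As many axis marks are gained as are lost, so at most $2k$ nodes change their mark. The closed cost is therefore at most 3 times the open cost. This completes the proof of Theorem 1. ∎

## D Proof of Theorem 2

View a doubly stochastic $P$ as the flow $y_t(a)=P_{a,a+t}$ from $G$ to $H$. Then

$$
\sum_i\|A_iP-PA_i\|_1=\sum_{i,a,b}|P_{a+e_i,b+e_i}-P_{ab}|=\|\nabla y\|,
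$$

so the objective of the relaxation is $\mathrm{cost}(y)$. Permutations are feasible, which gives $\mathrm{LP}\le\mathrm{GED}$. Lemma A gives $d_{\mathrm{PT}}\le2|\mathcal S|\,\mathrm{LP}$, and Theorem 1 gives the upper bound. ∎

## E Proof of Theorem 3

Fix nodes $a$ of $G$ and $b$ of $H$, and let $X=\{\xi:x(a+\xi)\ne x(b+\xi)\}$. Fix $s\in\mathcal S$. On its box hierarchy define $\eta_R=\gamma_R=\mathbf 1[R\subseteq X]$ at level 1. For a higher box $R$ with children $R'$ define

$$
\eta_R=\min\Big(\kappa_R,\sum_{R'}\eta_{R'}\Big),\qquad
\gamma_R=\kappa_R\Big(1-\exp\Big(-\sum_{R'}\gamma_{R'}/\kappa_R\Big)\Big).
$$

Thus $\eta_{\mathrm{root}}$ is the least total capacity of boxes that cover $X\cap Q_s$.

**Covers and holes.** Each side of a box $R$ of level $r$ is either a full side of $Q_s$ or has length at least $r/2$. Hence $\mathrm{Per}_{Q_s}(R)\le4d\kappa_R$. Also $|R|/s\le4\kappa_R$. Using the union of an optimal cover as the hole gives

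$$
|Q_s|D_s(a,b)\le(4d+4)\,\eta_{\mathrm{root}}.
$$

Conversely, let $Z$ be an optimal hole. Cover $(X\cap Q_s)\setminus Z$ by boxes of level 1. Cover $Z$ by the topmost boxes in which it has density above $1/2$. If the root is chosen, its capacity is at most $|Z|/s$.

Otherwise let $R$, of level $2r$, be the parent of a chosen box. Then $Z$ has density at most $1/2$ in $R$. Join every ordered pair of points of $R$ by the path that corrects one coordinate after another. Each edge lies on at most $2r|R|$ of these paths, so

$$
|Z\cap R|\cdot|R|/2\le|Z\cap R|\cdot|R\setminus Z|\le2r|R|\,\mathrm{Per}_R(Z\cap R).
$$

The chosen children of $R$ thus have total capacity at most $2|Z\cap R|/r\le8\,\mathrm{Per}_R(Z\cap R)$. Summing over the $O(\log n)$ levels gives $\eta_{\mathrm{root}}\le O(\log n)\,|Q_s|D_s(a,b)$.

**Smoothing the minimum.** For $z\ge0$ we have $z/(1+z)\le1-e^{-z}\le\min(1,z)$. By induction, a box $k$ levels above the leaves satisfies $\eta_R/(k+1)\le\gamma_R\le\eta_R$. Let $\gamma(a,b)$ be the sum of $\gamma_{\mathrm{root}}/|Q_s|$ over $s\in\mathcal S$. Then

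$$
\frac{D(a,b)}{O(\log n)}\le\gamma(a,b)\le O(\log n)\,D(a,b). \tag{16}
$$

**Collision probability.** Given that $R$ has count $k$, no offset of $X$ below $R$ is selected with probability $(1-\gamma_R/\kappa_R)^k$. This is clear at level 1. It follows for higher levels from $\mathbb E(1-z)^{\mathrm{Poisson}(\nu)}=e^{-\nu z}$. A stencil of intensity $\lambda$ thus avoids $X$ with probability $e^{-\lambda\gamma(a,b)}$, and

$$
\Pr[\phi_\ell(a)=\phi_\ell(b)]=e^{-2^\ell\gamma(a,b)}. \tag{17}
$$

**The two estimates.** The patterns define nested partitions of the nodes. Match nodes within classes greedily, from the finest level to the coarsest. At every level, the number of separated pairs is then half the $\ell_1$ distance between the two histograms. This is the minimum possible. Hence $\|\Phi(G)-\Phi(H)\|_1$ equals the OT cost between the node embeddings under the $\ell_1$ distance.

By (17), $\mathbb E\|\phi(a)-\phi(b)\|_1\le2(L+1)\gamma(a,b)$. We sum this over an optimal permutation for (3) and use $\|\cdot\|_2\le\|\cdot\|_1$. With (16) and Theorem 1, both estimates satisfy

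$$
\mathbb E[\hat d]\le O(\log^2n)\,d_{\mathrm{PT}}\le O(\log^3n)\,\mathrm{GED}.
$$

If $X=\emptyset$, then $\gamma(a,b)=0$. Otherwise $n^{-O(1)}\le\gamma(a,b)\le\sum_s1/(4s)\le1/2$. So there is a first level $1\le\ell\le L$ with $2^\ell\gamma(a,b)\ge3\ln n$. By (17) and a union bound, with probability at least $1-1/n$ every such pair is separated at its level. In that case all pairs satisfy

$$
\|\phi(a)-\phi(b)\|_1\ge\|\phi(a)-\phi(b)\|_2\ge\frac{\gamma(a,b)}{6\ln n}.
$$

By (16), $\hat d\ge d_{\mathrm{PT}}/O(\log^2n)$, and Theorem 1 gives the lower bound.

Finally, there are only finitely many sequences of stencils. Concatenating the corresponding vectors $\Phi$, each weighted by its probability, gives a deterministic embedding whose $\ell_1$ distance is $\mathbb E\|\Phi(G)-\Phi(H)\|_1$. ∎
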